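\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cV}{{\cal V}}
\newcommand{\TN}{T_{\rm N}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Matched vs Mismatched Decoding:\\
Linear Codes Approximate Every Continuous\\
Error Profile off the Nishimori Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how freely the error rate of finite temperature decoding can
depend on the noise level $0<p<1/2$ of a binary symmetric channel and on the
decoding temperature $T\geq0$. Every continuous $[0,1]$-valued function on
the complement of the Nishimori line is the limiting message bit error rate
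of a sequence of linear codes whose error rate on the line tends to zero. In
particular, in this range the first Griffiths inequality holds for all codes
on the Nishimori line and nowhere else. Below the line, the corresponding
statement for a single bit holds within the ordinary $\pm J$ model on planar
graphs, and the critical noise level for MAP decoding of that bit can be
placed anywhere below the one for MPM decoding. We also obtain periodic
planar lattices with ferromagnetic and antiferromagnetic order on prescribed
disjoint compact sets below the line, and show that the upper edge of the
magnetization enumerator need not be monotone in the noise level. All the
codes and graphs are constructed for the purpose.
\end{abstract}

\section{Introduction}

Decoding a linear code is a problem about an Ising spin glass~\cite{Sourlas},
and the standard decoders of information theory correspond to different
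temperatures. Maximum a posteriori (MAP) decoding works at $T=0$. The marginal
posterior maximizer (MPM) works on the Nishimori line, where the temperature
matches the channel, and minimizes the bit error
probability~\cite{Rujan,N93}. Van Mourik, Saad and Kabashima~\cite{MSK}
compared these schemes for Gallager codes through the magnetization
enumerator. They concluded that the critical noise levels coincide, and
observed numerically that the upper edge $m_+(p)$ of the enumerator does not
increase with the noise level. Their picture rests on few properties of the
code, so one may ask how much of it follows from linearity and Nishimori's
condition alone.

On the Nishimori line a good deal holds for every code. Gauge symmetry shows
that order at any temperature implies order on the line~\cite{N81}, and
Griffiths inequalities are valid there~\cite{MNC,Macris,K09}. For couplings
of mean zero there are general results as well~\cite{CL,BCHIM}, and
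some failures of monotonicity have been found numerically~\cite{CUV}. For
biased couplings off the line, most of what is known concerns particular
models, such as Gallager ensembles~\cite{Montanari} and the Bethe
lattice~\cite{Carlson}. It was proposed that the ferromagnetic phase boundary
is vertical below the line~\cite{N86,K92}, which would make the MAP and MPM
thresholds equal. Simulations on the square lattice indicate a slight
re-entrance instead~\cite{WHP,TK}. The same questions arise in the decoding
of quantum codes~\cite{WHP,KP,Aitchison}.

Here we show that, when the matched decoder succeeds, the performance at all
other temperatures can be prescribed at will. On any compact set of
parameters with $0<p<1/2$, every continuous $[-1,1]$-valued function that
equals $1$ on the Nishimori line is uniformly approximated by the overlap of
a bit in some linear code (Theorem~\ref{th:main}). For example, there is one
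sequence of codes whose message bit error rate tends to $0$ everywhere on the
line and to $1$ everywhere off it. If the prescribed function also equals $1$
above the line, then pair interactions on a planar graph suffice. From this
we derive a converse to Nishimori's constraints at low temperature
(Theorem~\ref{th:crit}) and prescribed phase diagrams on decorated square
lattices (Theorem~\ref{th:lattice}). A related construction gives $m_+(p)$ an
arbitrary shape away from $p=0$, up to rescaling (Theorem~\ref{th:edge}).

Series and parallel composition, on which the proofs are built, is a
classical tool. It has been used to amplify reliability~\cite{MS}, to produce
several transitions in Ising models with designed competing
couplings~\cite{FE}, and to simulate edge weights in complexity
theory~\cite{GJ}. The difficulty here is that no coupling can be designed.
All have the same magnitude, and their signs are independent with the same
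ferromagnetic bias. Only the code can be chosen, and one choice has to work
for a whole region of parameters.

\section{Linear codes}

We write bits as $\pm1$. A linear code maps a message $\sigma\in\{\pm1\}^N$
injectively to $M$ transmitted bits $x_j(\sigma)$, each a product of message
bits. For a uniformly chosen message $\sigma^o$ the channel outputs
$y_j=n_jx_j(\sigma^o)$. The noise signs $n_j$ are independent and equal $-1$
with probability $p$. The decoder at temperature $T>0$ uses the distribution
\begin{equation}
P_T(\sigma)\propto\exp\Big({1\over T}\sum_{j=1}^My_jx_j(\sigma)\Big),
\label{gibbs}
\end{equation}
with averages denoted by $\av{\cdot}$. At $T=0$ we take the limit of
(\ref{gibbs}), which is uniform on the MAP solutions. By gauge symmetry we
may assume that $\sigma^o=(1,\dots,1)$, so that $y_j=n_j$. The average over
the noise is denoted by $\E$.

A {\em bit} $\chi$ is a non-empty product of message bits. It can be made
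the first message bit by a linear change of variables. It is decoded as
$\sgn\av\chi$, with ties broken at random, and its {\em overlap} is
\[
\omega(p,T)=\E\av\chi .
\]
If $\E\av\chi^2$ is close to $1$, then its error probability is close to
$(1-\omega)/2$. The {\em message bit error rate} is the average error
probability of $\sigma_1,\dots,\sigma_N$.

The parameters range over $Q=(0,\frac12)\times[0,\infty)$, and we put
\[
\theta=1-2p,\qquad\tau=\tanh(1/T),
\]
with $\tau=1$ at $T=0$. The Nishimori line $\cN\subset Q$ is given by
$\tau=\theta$, that is, by $T=\TN(p)=2/\ln\frac{1-p}p$. Points with
$T<\TN(p)$, or $\tau>\theta$, are {\em below} the line. On $\cN$, the number
$\av\chi$ is the conditional mean of $\chi(\sigma^o)$ given $y$. Hence
$\omega(p,T)=\E[\av\chi_T\av\chi_{\TN}]$, which gives the known
constraints~\cite{N81,N93}
\begin{equation}
\omega(p,T)^2\leq\omega(p,\TN(p)),\qquad
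\omega(p,\TN(p))\mbox{ is non-increasing in }p .
\label{nish}
\end{equation}
The first follows from the Cauchy--Schwarz inequality. The second holds
because a noisier output can be obtained from a cleaner one by adding noise.

A {\em planar network} is a connected simple plane graph with two
non-adjacent vertices $s,t$ on its outer face. It defines a code: the message
consists of the spins at the vertices, with $\sigma_s=1$, and each edge
transmits the product of the spins at its ends. Then (\ref{gibbs}) is the
usual $\pm J$ model on the graph. For a network we always take
$\chi=\sigma_s\sigma_t$.

\section{The effective field approach}

A {\em device} is a code with a distinguished bit $\chi$, its output. Let
$Z_\pm$ be the sum of the weights in (\ref{gibbs}) over $\chi=\pm1$. The {\em
field} of the device is the random variable
\[
h={T\over2}\ln{Z_+\over Z_-}.
\]
It satisfies $|h|\leq M$ and extends continuously to $T=0$, so $\E h$ is
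continuous on $Q$. We have $\av\chi=\tanh(h/T)$ for $T>0$, and
$\av\chi=\sgn h$ for $T=0$ and $h\neq0$.

A transmitted bit $x$ of any code can be replaced by a device whose output is
identified with $x$. Summing over the other spins of the device leaves a
factor proportional to $e^{hx/T}$, so the device acts as a coupling of
strength $h$.

Two devices with independent noise are connected {\em in parallel} by
identifying their outputs, and their fields then add. They are connected {\em
in series} by taking the product of their outputs as the new output. The
averages $\av\chi$ then multiply, and the field is
\[
h\circ h'={T\over2}\ln{\cosh((h+h')/T)\over\cosh((h-h')/T)} .
\]
At $T=0$ this becomes the commutative and associative operation
\[
h\sqcap h'=\tfrac12(|h+h'|-|h-h'|)=\sgn(hh')\min(|h|,|h'|).
\]
At every temperature,
\begin{equation}
|h\circ h'|\leq\min(|h|,|h'|),\qquad|h\circ h'-h\sqcap h'|\leq T .
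\label{series}
\end{equation}
A {\em chain} of length $L$ consists of $L$ single transmitted bits in
series. Its field is $c_L\xi$, where $\xi$ is a sign of mean $\theta^L$ and
\[
c_L=T\artanh(\tau^L)\quad(T>0),\qquad c_L=1\quad(T=0).
\]

In this section $\cD$ is either the class of all devices or the class of
planar networks. Both are closed under series and parallel connection and
contain all chains of length at least $2$. Define the open set
\[
U=\{(p,T)\in Q:\ \E h<0\mbox{ for some device in }\cD\}.
\]
We show that the overlap can be prescribed freely on $U$. The set itself is
studied in Section~\ref{sec:sign}.

Let $\cV$ be the smallest family of functions on $Q$ that contains
$\lambda\E h$ for all $\lambda>0$ and all devices in $\cD$, and is closed
under $+$ and $\sqcap$. Its members are continuous. It is closed under
positive multiples, and under absolute values since $|v|=v\sqcap v$. It
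contains the strictly positive function $a=\theta^2c_2$.

\begin{lemma}\label{le:real}
For each $v\in\cV$ there are a constant $C_v$ and devices in $\cD$, indexed
by $S\geq1$, whose fields satisfy $|h_S|\leq C_vS$ for all parameters and all
noise vectors, and $h_S/S\to v$ in probability as $S\to\infty$, uniformly on
compact subsets of $Q$.
\end{lemma}

\begin{proof}
For $v=\lambda\E h$, connect $\lceil\lambda S\rceil$ copies in parallel and
use Chebyshev's inequality. The property passes to sums by parallel
connection. It passes to $\sqcap$ by series connection, because of
(\ref{series}) and the Lipschitz continuity of $\sqcap$. \qed
\end{proof}

We call these devices {\em realizations} of $v$. The next lemma combines
devices that have a negative mean field at different points into a single
inverter.

\begin{lemma}\label{le:dense}
Let $K\subset U$ be compact. There is $\nu\in\cV$ with $\nu=-a$ on $K$. The
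restrictions of the members of $\cV$ to $K$ are dense in $C(K)$.
\end{lemma}

\begin{proof}
By compactness and scaling there are $v_1,\dots,v_r\in\cV$ such that at each
point of $K$ at least one $v_i$ is at most $-a$. Put $w_i=v_i\sqcap a$, so
that $|w_i|\leq a$. For a non-empty set $I\subset\{1,\dots,r\}$ let $w_I$ be
the $\sqcap$-product of the $w_i$ with $i\in I$, and let
\[
\nu=\sum_{I\neq\emptyset}w_I .
\]
At a given point of $K$ choose $i$ with $w_i=-a$. For every non-empty $I$ not
containing $i$ we have $w_{I\cup\{i\}}=-w_I$. These terms cancel in pairs,
leaving $\nu=w_i=-a$.

For $v\in\cV$ and large $C$ we now have $v\sqcap(C\nu)=-v$ on $K$. The
restrictions to $K$ therefore form a vector space closed under absolute
values. By the lattice form of the Stone--Weierstrass theorem~\cite{Stone},
such a space is dense if it can take arbitrary values at any two distinct
points of $K$.

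Suppose that this fails for $(p,T)$ and $(p',T')$. The mean fields of chains
are positive, so there is $\lambda>0$ with
$\theta^Lc_L=\lambda\theta'^Lc'_L$ for all $L\geq2$. The sequence
$d_L=c_L/\tau^L$ has a positive limit $d_\infty$. Taking $L$-th roots gives
$\theta\tau=\theta'\tau'$, and hence $d_L=\lambda d'_L$. The ratio
$d_2/d_\infty$ is thus the same at both points. It equals $1$ at $T=0$. For
$T>0$ it equals $\artanh(\tau^2)/\tau^2$, which exceeds $1$ and is strictly
increasing in $\tau$. So $T=T'$, and then $p=p'$. \qed
\end{proof}

\begin{lemma}\label{le:bump}
Let $K\subset U$ and $K'\subset Q$ be disjoint compact sets. There is a
non-negative $g\in\cV$ with $g=0$ on $K$ and $g\geq1$ on $K'$.
\end{lemma}

\begin{proof}
For each $P\in K'$ there is $v\in\cV$ with $v<0$ on $K$ and $v(P)>0$. If
$P\in U$, this follows from Lemma~\ref{le:dense} for $K\cup\{P\}$. If
$P\notin U$, then every member of $\cV$ is non-negative at $P$, and we take
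$v=2\nu+a$. The function $v+|v|$ is non-negative, vanishes on $K$ and is
positive near $P$. Let $g$ be a large multiple of a finite sum of such
functions. \qed
\end{proof}

\begin{lemma}\label{le:coin}
Let $K\subset U$ be compact and $R,\delta>0$. Some device in $\cD$ satisfies
$\Prob(h>R)\geq\frac12-\delta$ and $\Prob(h<-R)\geq\frac12-\delta$ throughout
$K$.
\end{lemma}

\begin{proof}
Take two devices, each made of $k$ chains of length $2$ in parallel. Their
fields are $c_2X$ and $c_2X'$, where $X,X'$ are independent sums of $k$ signs
of mean $\theta^2$. By Lemmas~\ref{le:real} and~\ref{le:dense}, there is a
device whose field is at most $-k$ with probability at least $1-\delta/2$
throughout $K$. Connect it in series with the second device, and connect the
result in parallel with the first. Since $c_2\leq1$, the total field is then
within $T$ of $c_2(X-X')$ with probability at least $1-\delta/2$.

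The variable $X-X'$ is symmetric. On $K$ the temperature is bounded, and
$c_2$ and $1-\theta^4$ are bounded away from zero. By the Berry--Esseen
theorem, $\Prob(c_2|X-X'|\leq R+T)\leq\delta$ throughout $K$ once $k$ is
large. \qed
\end{proof}

\begin{proposition}\label{pr:approx}
Let $K\subset Q$ be compact, let $f:K\to[-1,1]$ be continuous with $f=1$ on
$K\setminus U$, and let $\eps>0$. Some device in $\cD$ satisfies
$|\omega-f|\leq\eps$ and $\E\av\chi^2\geq1-\eps$ throughout $K$.
\end{proposition}

\begin{proof}
We build a large field proportional to $f+W$, with $W$ nearly uniform on
$[-1,1]$, and override it where $f$ is close to $1$. Let $\delta=2^{-r}$ be
small, and consider the compact sets
\[
K_1=\{f\leq1-2\delta\},\qquad K_2=\{f\leq1-\delta\},\qquad
K_3=\{f\geq1-\delta\}.
\]
Then $K_1\subset K_2\subset U$. By Lemma~\ref{le:dense} there are $v,u\in\cV$
with $|v-f|<\delta$ and $|u-1|<\delta$ on $K_2$. By Lemma~\ref{le:bump} there
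is a non-negative $g\in\cV$ with $g=0$ on $K_1$ and $g\geq1$ on $K_3$. For
large $S$, connect the following in parallel:
\begin{itemize}
\item a realization of $v$;
\item for each $j=1,\dots,r$, a realization of $2^{-j}u$ in series with a
device from Lemma~\ref{le:coin} for $K_2$, with $R=S^2$ and accuracy $1/S$;
\item a realization of $Cg$.
\end{itemize}
Here $C$ is chosen, independently of $S$, so that the first $r+1$ fields have
a sum of absolute value at most $(C-1)S$ for all parameters and noise
vectors. This is possible by Lemma~\ref{le:real} and (\ref{series}). All
limits below are uniform as $S\to\infty$.

On $K_3$ the total field is at least $S/2$ with probability $1-o(1)$. So
$\av\chi\to1$ in probability, which is within $\delta$ of $f$.

On $K_2$, let $\xi_j$ be the sign of the field of the $j$-th device from
Lemma~\ref{le:coin}, and put $W=\sum_j2^{-j}\xi_j$. The law of $W$ tends to
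the uniform law on the $2^r$ odd multiples of $\delta$ in $(-1,1)$. With
probability $1-o(1)$,
\[
|h/S-(f+Cg+W)|\leq3\delta .
\]
The event $|f+Cg+W|\leq4\delta$ has probability at most $5\delta+o(1)$.
Outside these two exceptional events, $|h|\geq\delta S$ and $h$ has the sign
of $f+Cg+W$. Since $T$ is bounded on $K$, it follows that
\[
\E\av\chi^2\geq1-5\delta-o(1),\qquad
|\omega-\E\sgn(f+Cg+W)|\leq10\delta+o(1).
\]
Also $|\E\sgn(f+W)-f|\leq2\delta+o(1)$. On $K_1$ we have $g=0$. On
$K_2\setminus K_1$ we have $g\geq0$ and $f>1-2\delta$. In both cases
$|\E\sgn(f+Cg+W)-f|\leq2\delta+o(1)$. It remains to take $12\delta<\eps$ and
$S$ large. \qed
\end{proof}

\section{Sign reversal off the Nishimori line}\label{sec:sign}

By Proposition~\ref{pr:approx}, it is enough to find one device with a
negative mean field at each point. The three regimes behave differently.
\begin{itemize}
\item {\bf On the line} the field is proportional to a true log-likelihood
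ratio, and its mean is never negative.
\item {\bf Below the line} the decoder overrates long chains. Many of them in
parallel give a strong coupling with an unbiased sign, and two such couplings
in a bridge reverse the mean field.
\item {\bf Above the line} the decoder underrates long chains. Many of them in
parallel give a noiseless ferromagnetic coupling of any strength. Such
couplings make the confidence of the decoder depend on the number of errors
among $k$ bits, and hence on their parity. For large $k$ this dependence
outweighs the true bias of the parity.
\end{itemize}

\begin{proposition}\label{pr:below}
At each point of $Q$ below the Nishimori line, some planar network has
$\E h<0$.
\end{proposition}

\begin{proof}
Choose $\gamma$ with $\theta<\gamma<\tau$, and connect
$k=\lceil\gamma^{-2L}\rceil$ chains of length $L$ in parallel. The field is
$c_LX$, where $X$ is a sum of $k$ independent signs of mean $\theta^L$. As
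$L\to\infty$ we have $\sqrt k\,\theta^L\to0$, so $X/\sqrt k$ tends in law to
a standard Gaussian. On the other hand $c_L\sqrt k\to\infty$. The magnitude
of the field thus tends to infinity in probability, and its sign becomes
unbiased.

Form a bridge on vertices $s,t,u,v$. Join $s$ to $u$ and $v$ to $t$ by two
independent copies of this network, whose fields have signs $\xi$ and $\xi'$.
Add single edges $ut$, $sv$ and $uv$, with noise signs $n_1,n_2,n_3$. In the
limit $L\to\infty$ the two copies enforce $\sigma_u=\xi\sigma_s$ and
$\sigma_v=\xi'\sigma_t$. The field between $s$ and $t$ therefore tends in law
to $e_1+e_2+e_3$, where
\[
e_1=\xi n_1,\qquad e_2=\xi'n_2,\qquad e_3=\xi\xi'n_3
\]
and $\xi,\xi'$ are unbiased. These three signs have the joint law
$(1+\theta^3e_1e_2e_3)/8$.

Add one more edge in series. The result is a planar network. With
$G(z)=1\circ z$, a bounded continuous odd function, its mean field tends to
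\[
\theta\,\E G(e_1+e_2+e_3)={\theta^4\over4}\big(G(3)-3G(1)\big).
\]
At $T=0$ we have $G(3)=G(1)=1$. For $T>0$ and $z>0$,
\[
2T\,G''(z)=\cosh^{-2}{z+1\over T}-\cosh^{-2}{z-1\over T}<0 .
\]
In both cases $G(3)<3G(1)$, so the mean field is negative for large $L$. \qed
\end{proof}

\begin{proposition}\label{pr:above}
For the class of all devices, $U=Q\setminus\cN$.
\end{proposition}

\begin{proof}
On $\cN$, gauge symmetry shows that $2\E h/T$ is the relative entropy between
the laws of $y$ given $\chi(\sigma^o)=1$ and given $\chi(\sigma^o)=-1$. So
$\E h\geq0$. In view of Proposition~\ref{pr:below}, it remains to treat a
fixed point with $0<\tau<\theta<1$.

{\em Two reductions.} It suffices to find a device with $\E\av\chi<0$. Indeed,
in series with a chain of length $L$ it has mean field
\[
T\theta^L\,\E\artanh(\tau^L\av\chi)
=T(\theta\tau)^L\big(\E\av\chi+O(\tau^{2L})\big).
\]
Next, let $J>0$ and connect $\lceil J/(\theta^Lc_L)\rceil$ chains of length
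$L$ in parallel. As $L\to\infty$ the mean of the field tends to $J$. Its
variance is at most $Jc_L/\theta^L+c_L^2$, which tends to zero because
$\tau<\theta$. In a finite system $\av\chi$ is a bounded continuous function
of the couplings. We may therefore use finitely many deterministic positive
couplings alongside the noisy ones.

{\em The system.} Fix $0<b<\tau$. Take spins $\sigma_1,\dots,\sigma_k$ and
$u_1,\dots,u_k$, with output $\chi=\sigma_1\cdots\sigma_k$. Each $\sigma_i$
is transmitted once, with noise sign $n_i$. Put a deterministic coupling
$T\artanh b$ on each product $\sigma_iu_i$, and a deterministic coupling $J$
on each non-empty product of the $u_i$. The sum of the latter products is
$2^k-1$ if all $u_i=1$, and is $-1$ otherwise. After summing over $u$, the
weight of $\sigma$ is proportional to
\[
\prod_i(1+\tau n_i\sigma_i)\,\Big(1+e^\alpha\prod_i(1+b\sigma_i)\Big),
\qquad e^\alpha=2^{-k}\big(e^{2^kJ/T}-1\big).
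\]
Every real $\alpha$ is obtained from some $J>0$. Define
\[
A_0=\prod_i\tau n_i,\qquad A_1=\prod_i{\tau n_i+b\over1+\tau bn_i},\qquad
Y=\sum_i\ln(1+\tau bn_i),
\]
and let $\ell(z)=1/(1+e^{-z})$. Summing over $\sigma$ gives
\begin{equation}
\av\chi=A_0+(A_1-A_0)\,\ell(\alpha+Y).
\label{mix}
\end{equation}
Let $n$ be a single noise sign, and put
\[
\mu_0=\theta\tau,\qquad\mu_1=\E{\tau n+b\over1+\tau bn},\qquad
\rho=\E{\tau+bn\over1+\tau bn}.
\]
Then $\E A_0=\mu_0^k$, $\E A_1=\mu_1^k$ and $0<\mu_0\leq\mu_1<1$. Moreover
\begin{equation}
\rho-\mu_1={2p(\tau-b)\over1-\tau b}>0,\qquad
\rho-\tau={b(1-\tau^2)(\theta-\tau b)\over1-\tau^2b^2}>0 .
\label{rho}
\end{equation}

{\em An upper bound.} Suppose that $\E\av\chi\geq0$ for all $k$ and $\alpha$.
By (\ref{mix}), the function
\[
\psi(\alpha)=\E\big[(A_1-A_0)(\ell(\alpha+Y)-\ell(\alpha))\big]
=\E\av\chi-\mu_0^k(1-\ell(\alpha))-\mu_1^k\ell(\alpha)
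\]
then satisfies $\psi\geq-\mu_1^k$. With $c=-\ln(1-\tau b)$ we have
$|Y|\leq ck$, and so $|\psi(\alpha)|\leq2e^{ck-|\alpha|}$. Use the first
bound for $|\alpha|\leq(c-\ln\mu_1)k$ and the second elsewhere. This shows
that the negative part of $\psi$ has integral $O(k\mu_1^k)$. By independence
of the $n_i$,
\[
\int\psi(\alpha)\,d\alpha=\E[(A_1-A_0)Y]=O(k\mu_1^k).
\]
Together these give
\begin{equation}
\int|\psi(\alpha)|\,d\alpha=O(k\mu_1^k).
\label{upper}
\end{equation}

{\em A lower bound.} The logistic density $\ell'$ has Fourier transform
$\pi\lambda/\sinh\pi\lambda$. Hence, for $\lambda>0$,
\[
\int\psi(\alpha)e^{-{\rm i}\lambda\alpha}\,d\alpha
={\pi\over{\rm i}\sinh\pi\lambda}\,
\E\big[(A_1-A_0)(e^{{\rm i}\lambda Y}-1)\big].
\]
Choose $\lambda=\pi/\ln\frac{1+\tau b}{1-\tau b}$, which does not depend on
$k$. At this frequency
\[
e^{{\rm i}\lambda Y}=(1+\tau b)^{{\rm i}\lambda k}\prod_in_i ,
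\]
so that $|\E[(A_1-A_0)e^{{\rm i}\lambda Y}]|=\rho^k-\tau^k$. It follows that
\[
\int|\psi(\alpha)|\,d\alpha\geq{\pi\over\sinh\pi\lambda}\,
\big(\rho^k-\tau^k-\mu_1^k\big).
\]
By (\ref{rho}), this contradicts (\ref{upper}) for large $k$. \qed
\end{proof}

\section{Error rates and critical noise levels -- results}

Propositions~\ref{pr:approx}--\ref{pr:above} together prove the main result.

\begin{theorem}\label{th:main}
Let $K\subset(0,\frac12)\times[0,\infty)$ be compact, and let
$f:K\to[-1,1]$ be continuous with $f=1$ on $K\cap\cN$. For every $\eps>0$
there is a linear code with a bit $\chi$ such that
\[
|\E\av\chi-f|\leq\eps,\qquad\E\av\chi^2\geq1-\eps
\]
at every point of $K$. If $f=1$ also at all points of $K$ above the Nishimori
line, then the code can be taken to be a planar network.
\end{theorem}

The second inequality says that the decoder is nearly certain of its answer,
whether that answer is right or wrong.

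\begin{corollary}
Let $0<p<\frac12$ and $0\leq T<\infty$. The first Griffiths inequality
$\E\av\chi\geq0$ holds for all bits of all linear codes if and only if
$T=\TN(p)$. For $T<\TN(p)$ it fails for a pair correlation of the $\pm J$
model on a planar graph.
\end{corollary}

\begin{proof}
Use (\ref{nish}) on the line, and Theorem~\ref{th:main} with a single point
and $f=-1$ elsewhere. \qed
\end{proof}

\begin{corollary}\label{co:ber}
Let $e:Q\setminus\cN\to[0,1]$ be continuous. There is a sequence of linear
codes whose message bit error rate tends to $0$ at every point of $\cN$, and
to $e(p,T)$ at every other point of $Q$.
\end{corollary}

\begin{proof}
Exhaust $Q\setminus\cN$ by increasing compact sets $K_r$, and $\cN$ by
increasing compact sets $K'_r$. The function equal to $1-2e$ on $K_r$ and to
$1$ on $K'_r$ is continuous on their union. Apply Theorem~\ref{th:main} to it
with $\eps=1/r$. The error probability of $\chi$ then has the required limit.

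Now add new message bits $\sigma_i$ until they form a fraction at least
$1-1/r$ of the message, and transmit each product $\chi\sigma_i$ exactly $k$
times. This does not change $\av\chi$, and
$\av{\sigma_i}=\av\chi\av{\chi\sigma_i}$. As $k\to\infty$ the second factor
tends to $1$ in probability, uniformly on $K_r\cup K'_r$. Choose $k$ so that
its mean is at least $1-1/r$ there. \qed
\end{proof}

The rates of these codes may tend to zero. For a fixed compact set and a
fixed accuracy, however, one can take direct sums of copies of a single code.
This gives arbitrarily long codes with the same error rate, a fixed positive
rate, and generator and parity check matrices of bounded row and column
weight.

We next place the critical noise level of the matched decoder. Suppose that,
along a sequence of devices, the overlap tends to $0$ or $1$ at each point of
$\cN$. By (\ref{nish}) there is a level $p_c$ such that the limit on the line
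is $1$ for $p<p_c$, while for $p>p_c$ the limit is $0$ at every temperature.
The following converse shows that any continuous behaviour is possible in the
remaining region below the line.

\begin{theorem}\label{th:crit}
Let $0<p_c<\frac12$, and let $f$ be a continuous function from
$\{(p,T)\in Q:\ p<p_c,\ T<\TN(p)\}$ to $[-1,1]$. There is a sequence of
planar networks for which
\[
\E\av{\sigma_s\sigma_t}\longrightarrow
\begin{cases}
f(p,T)&\mbox{if }p<p_c\mbox{ and }T<\TN(p),\\
1&\mbox{if }p<p_c\mbox{ and }T=\TN(p),\\
0&\mbox{if }p>p_c .
\end{cases}
\]
\end{theorem}

\begin{proof}
Theorem~\ref{th:main} and the exhaustion used in Corollary~\ref{co:ber} give
planar networks with the first two limits. Overlaps multiply in series. It
therefore suffices to find networks whose overlap tends to $1$ for $p<p_c$
and $T\leq\TN(p)$, and to $0$ for $p>p_c$.

Consider $k$ chains of length $2$ in parallel, with overlap $\omega_k$. For
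$T>0$ we have $\av\chi=\tanh(X\artanh\tau^2)$, where $X$ is a sum of $k$ signs
of mean $\theta^2$. Let $B(p)=\sqrt{1-\theta^4}$, which increases strictly
with $p$. The inequality $1-\tanh z\leq2e^{-\kappa z}$ holds for all real $z$
and $0\leq\kappa\leq2$. For $0<T\leq\TN(p)$ it gives
\[
1-\omega_k\leq2\,\E e^{-X\artanh\theta^2}=2B(p)^k ,
\]
and this bound extends to $T=0$ by continuity. On the line, Cram\'er's theorem
gives
\[
0\leq\omega_k\leq1-\Prob(X\leq0)=1-B(p)^{k+o(k)} .
\]
Connect $\lceil B(p_c)^{-k}\rceil$ such networks in series and let
$k\to\infty$. The overlap tends to $1$ for $p<p_c$ and $T\leq\TN(p)$. For
$p>p_c$ it tends to $0$ on the line, and hence at all temperatures by
(\ref{nish}). \qed
\end{proof}

For any $0<p'<p_c$ we may choose $f$ equal to $1$ exactly where $p\leq p'$.
The critical noise level of the bit is then $p'$ for MAP decoding and $p_c$
for MPM decoding.

The devices also control long-range order in a fixed periodic model. To {\em
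decorate} the square lattice with a device, replace every bond
$\sigma_i\sigma_j$ by a copy of it. The result is a periodic finite-range
$\pm J$ model, which is planar with pair interactions if the device is a
planar network. We write $|i-j|$ for the graph distance in $\mathbb{Z}^2$.

\begin{theorem}\label{th:lattice}
Let $K_+\subset Q$ and $K_-\subset Q\setminus\cN$ be disjoint compact sets,
and let $\eps>0$. There is a decoration of the square lattice such that, in
every square box with free boundary and for all sites $i,j$ of $\mathbb{Z}^2$
in the box,
\[
\E\av{\sigma_i\sigma_j}\geq1-\eps\ \mbox{ on }K_+,\qquad
(-1)^{|i-j|}\,\E\av{\sigma_i\sigma_j}\geq1-\eps\ \mbox{ on }K_- .
\]
If $K_-$ lies below the Nishimori line, the decoration can be a planar
network.
\end{theorem}

\begin{proof}
By Section~\ref{sec:sign}, $K_-\subset U$ for the relevant class. Take $\nu$
from Lemma~\ref{le:dense} for $K_-$, and $g$ from Lemma~\ref{le:bump} for the
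pair $K_-,K_+$. A suitable positive combination $v$ of $\nu$ and $g$
satisfies $v\leq-2$ on $K_-$ and $v\geq2$ on $K_+$. Decorate the lattice with
a realization of $v$. Summing over the spins inside the devices leaves
independent couplings $h_e$ on the bonds, each distributed as $h_S$.

Consider $K_+$. For fixed $\kappa>0$, Lemma~\ref{le:real} gives
\[
\zeta:=\sup_{K_+}\E e^{-\kappa h_S/S}\leq e^{-\kappa}+o(1)\qquad(S\to\infty).
\]
We can thus make $\zeta$ as small as we wish, with $\kappa T\leq2S$ on $K_+$.
If $\sigma_i\neq\sigma_j$, then some minimal edge cut $\Gamma$ separating $i$
from $j$ has opposite spins across each of its edges. Flipping one side of
$\Gamma$ shows that, for a given $\Gamma$, this has Gibbs probability at most
\[
\min\big(1,e^{-2H/T}\big)\leq e^{-\kappa H/S},\qquad H=\sum_{e\in\Gamma}h_e .
\]
The final bound holds at $T=0$ too, by continuity. Its mean is at most
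$\zeta^{|\Gamma|}$.

A minimal cut of size $l$ is a self-avoiding path or cycle in the dual
lattice. If it separates $i$ from $j$ in a square box, it passes within
distance $O(l)$ of one of them. There are therefore at most $Cl^23^l$ such
cuts, with an absolute constant $C$. Hence
\[
1-\E\av{\sigma_i\sigma_j}\leq2C\sum_{l\geq1}l^2(3\zeta)^l\leq\eps
\]
for small $\zeta$. On $K_-$, flip the spins of one sublattice. This replaces
each $h_e$ by $-h_e$, and the same argument applies. \qed
\end{proof}

In particular, a periodic planar $\pm J$ model that is cooled at a fixed
noise level can alternate between ferromagnetic and antiferromagnetic order
any prescribed finite number of times.

Finally we return to the magnetization enumerator. The noise vectors that
satisfy the parity checks are exactly the vectors $(n_jx_j(\sigma))_j$. Their
highest magnetization has mean
\[
m_+(p)={1\over M}\,\E\max_\sigma\sum_jn_jx_j(\sigma).
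\]
For a direct sum of many copies of the code, the law of large numbers makes
this the limiting upper edge of the magnetizations in the parity check set,
the quantity considered in~\cite{MSK}.

\begin{theorem}\label{th:edge}
Let $0<p_0<\frac12$, let $f:[p_0,\frac12]\to\mathbb{R}$ be continuous, and let
$\eps>0$. There are a connected simple planar graph and constants $A$ and
$B>0$ such that the code of the graph satisfies
\[
|m_+(p)-A-Bf(p)|\leq\eps B\qquad\mbox{for all }p\in[p_0,\tfrac12].
\]
\end{theorem}

\begin{proof}
Call $Mm_+(p)$ the score of a graph. A cycle of length $k$ has score
$k-1+\theta^k$. For each $k\geq4$ we construct a planar graph whose score is
uniformly as close as we wish to a constant minus $\theta^k/2$.

Start from the complete graph on the vertices $1,2,3,4$. Subdivide the cycle
$1234$ so that its total length is $k$, and replace each of the two diagonals
by $r$ parallel chains of length $L\geq2$. Maximizing over the interior of a
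chain of length $L$ leaves the constant $L-1$ and a single $\pm1$ coupling. Up
to a constant, the score is therefore the mean of
\begin{equation}
\max_\sigma\Big(X\sigma_1\sigma_3+X'\sigma_2\sigma_4
+\sum_{i=1}^4\xi_i\sigma_i\sigma_{i+1}\Big),\qquad\sigma_5=\sigma_1 .
\label{k4}
\end{equation}
Here $\E\,\xi_1\xi_2\xi_3\xi_4=\theta^k$, and $X,X'$ are sums of $r$ signs of
mean $\theta^L$. For fixed $r$, these last signs can be replaced by unbiased
ones, with an error that tends to zero as $L\to\infty$, uniformly for
$p\geq p_0$. After this replacement $\E(|X|+|X'|)$ does not depend on $p$.

The excess of (\ref{k4}) over $|X|+|X'|$ lies in $[0,4]$. If $|X|,|X'|\geq3$,
then both diagonals are satisfied at the maximum, and the excess is
$|1+e_1+e_2+e_3|$ with
\[
e_1=\xi_1\xi_2\sgn X,\qquad e_2=\xi_1\xi_3\sgn(XX'),\qquad
e_3=\xi_1\xi_4\sgn X' .
\]
This event has probability tending to $1$ as $r\to\infty$. Given the event,
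the three signs have the law $(1+\theta^ke_1e_2e_3)/8$, and the mean excess
is $\frac32-\frac12\theta^k$. This gives the required graph.

Scores add when graphs are glued at a single vertex. By the
Stone--Weierstrass theorem, $f$ is within $\eps/2$ of a non-constant
polynomial $a_0+\sum_{k\geq4}a_k\theta^k$ with rational coefficients. Let
$B_0$ be a common denominator. Glue together $B_0a_k$ cycles of length $k$
for each positive $a_k$ with $k\geq4$, and $2B_0|a_k|$ of the graphs just
constructed for each negative one. Choose $r$, and then $L$, so that the
total error is at most $\eps B_0/2$. The claim follows with $B=B_0/M$. \qed
\end{proof}

\section{Conclusions}

Success of the matched decoder on a bit implies nothing about the result of
decoding that bit at other temperatures. For $0<p<\frac12$, every continuous
error profile off the Nishimori line is a limit of profiles of linear codes.
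Below the line, planar pair interactions suffice for a single bit.
Verticality of the phase boundary, equality of the MAP and MPM thresholds for
a bit, and monotonicity of $m_+(p)$ can therefore not be deduced from
linearity and gauge symmetry, even together with planarity. Where they hold,
a proof must use further properties of the code or the lattice.

Our examples are large, and we have not estimated their size. The error rates
refer to message bits, not to the average over all transmitted bits. The
results do not contradict the conclusions of~\cite{MSK} for random regular
Gallager codes, and they do not determine the phase boundary of the
undecorated square lattice.

The construction above the Nishimori line uses multi-spin interactions. We do
not know at which points above the line a planar network can have a negative
mean field. By Proposition~\ref{pr:approx}, the approximation result for
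planar networks extends to every compact set of such points.

\end{document}
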